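\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient prediction of sums in adaptively designed experiments}
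\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of $n$ bounded terms $g_i(X,\theta_i)\in\R^k$ is to be predicted under quadratic loss. Each unit has its own freely varying parameter, and the units are queried one at a time, adaptively and possibly repeatedly, within a class of designs that is closed under randomization and finitely approximable. It is proved that the minimax risk over all protocols and predictors, divided by $n$, converges to the least maximal risk achievable on one unit with arbitrarily small bias. For real sums and every $n$, independent designs with an additive predictor are minimax within a factor $7/2$. The proofs rest on a Cramér-Rao inequality for prediction that is additive over dependent units. For finite controlled Markov chains with time-varying parameters, the limit is given by a Bellman equation whenever that equation has a solution. For sums of unit vectors under local privacy or communication constraints, the best unbiased non-interactive protocol is asymptotically minimax among all interactive protocols, uniformly in the dimension, as soon as its error on the mean tends to zero.
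\end{abstract}

\section{Introduction}

In the framework of \citet{yatracos1992}, one observes $X$ with distribution $\P_\theta$ and predicts a quantity $g(X,\theta)$ that depends on both the data and the parameter. A predictor $p(X)$ is judged by its quadratic error of prediction (QEP), $\E_\theta\|p(X)-g(X,\theta)\|^2$. For a real parameter and a real unbiased predictor, the Cramér-Rao inequality takes the form
\begin{equation}\label{eq:CR}
\E_\theta\big(p(X)-g(X,\theta)\big)^2\geqslant \frac{\big(\E_\theta\,\partial_\theta g(X,\theta)\big)^2}{I(\theta)},
\end{equation}
see also \citet{miyata2001} and \citet{bosq2007}. \citet{onzon2013} proved it for $\mathrm{L}^2$-differentiable families and showed, under regularity conditions, that equality for all $\theta$ forces the likelihood to have an extended exponential form. Two questions remain. What is the best risk outside these families, in particular for dependent data? And how much is lost by asking for unbiasedness?

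We answer both questions asymptotically for sums
\[
S=\sum_{i=1}^n g_i(X,\theta_i)\in\R^k
\]
of bounded terms, where each of $n$ units has its own parameter $\theta_i\in\Theta$ and no relation between the parameters is assumed. The units may be the successive transitions of a process, the subjects of a trial or the holders of private data. They are queried one at a time. Each query may depend on all earlier answers, and a unit may be queried many times. The only restriction is that the experiment undergone by any one unit, the other parameters being held fixed, belongs to a prescribed class $\cC$ of \emph{designs}. We assume that $\cC$ is closed under randomization and can be approximated on finite subsets of $\Theta$ (Assumption~\ref{ass:class}).

Let $R_n$ be the minimax QEP over all such protocols and all predictors. Our main result, Theorem~\ref{th:limit}, is that
\begin{equation}\label{eq:main}
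\lim_{n\to\infty}\frac{R_n}{n}=V,\qquad
V=\lim_{\delta\downarrow0}\ \inf\Big\{\sup_{\theta}\E_\theta\|v-g\|^2\ :\ \sup_\theta\|\E_\theta(v-g)\|\leqslant\delta\Big\},
\end{equation}
where the infimum is over the designs of $\cC$ and the predictors $v$ for \emph{one} unit, and $V=\infty$ is allowed. Moreover $R_n\leqslant nV$ for all $n$. The definition of $R_n$ mentions neither unbiasedness nor independence. Yet bias, interaction and nonlinear aggregation together gain nothing at first order.

Two further theorems complete this one. For every $n$, and whatever the order of $R_n$, independent designs with an additive predictor are minimax within a factor $7/2$ if $k=1$, and $2(k^2+1)$ in general (Theorem~\ref{th:alln}). If $\Theta$ is finite and some design has linearly independent distributions, there is a local minimax bound at each empirical distribution of the parameters, and one two-stage unbiased predictor attains all these bounds asymptotically (Theorem~\ref{th:local}). No exponential form is required.

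The closest earlier results concern a fixed experiment with independent observations. \citet{zhang2005} proved a convolution theorem for sums of random variables and showed that the unbiased predictors of \citet{robbins1988} are locally efficient among regular predictors in mixture models. \citet{donoho1991}, \citet{juditsky2009} and \citet{polyanskiy2019} determined minimax risks for linear functionals up to constant factors, and we borrow from the last two papers the use of convex duality. With deterministic parameters, the lower bound of \citet{polyanskiy2019} also loses an additive term of parametric order, which is the order studied in \eqref{eq:main}.

When the design is chosen too, results are known for particular classes. \citet{rohde2020} obtain rates, and \citet{steinberger2024} and \citet{armstrong2022} local efficiency bounds, for population parameters under sequential privacy mechanisms or treatment assignments. \citet{sudijono2026} give a sharp minimax theory for randomized experiments. Other exact results assume unbiasedness, as in \citet{aronow2026} for survey sampling and in \citet{asi2022} and \citet{isik2023} for non-interactive private estimation of a mean. For arbitrary interactive private protocols, \citet{duchi2019} give lower bounds up to constants.

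Section~\ref{sec:CR} proves the Cramér-Rao inequality that we need, and Section~\ref{sec:eff} the three theorems above. Section~\ref{sec:markov} treats finite controlled Markov chains. Section~\ref{sec:sphere} proves a version of \eqref{eq:main} for sums of unit vectors that is uniform in the dimension. At first order, it removes both unbiasedness and non-interactivity from the theorem of \citet{asi2022}. The Appendices contain a duality lemma and two facts about the sphere.

\section{The Cramér-Rao inequality for prediction in factorizing models}\label{sec:CR}

All measurable spaces are standard Borel and all families of distributions are Markov kernels. The norm is Euclidean and $\Var Z=\E\|Z-\E Z\|^2$. We consider a model $(\cX,\P_\theta,\theta\in\Theta_1\times\dots\times\Theta_n)$, bounded measurable functions $g_i:\cX\times\Theta_i\to\R^k$, and $S=\sum_i g_i(X,\theta_i)$.

\begin{definition}
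The model is \emph{factorizing} if, whenever $\theta_1,\dots,\theta_n$ are independent random variables and $X$ has conditional distribution $\P_\theta$, the $\theta_i$ are also independent conditionally on $X$.
\end{definition}

The next lemma is the rectangle property of communication protocols, see for instance \citet{baryossef2004}.

\begin{lemma}\label{lem:fact}
The model is factorizing in each of the following cases.
\begin{enumerate}
\item The distributions $\P_\theta$ have jointly measurable densities $\prod_i f_i(x,\theta_i)$ with respect to a $\sigma$-finite measure.
\item The observation is a finite or infinite sequence $X=(Z_0,Z_1,\dots)$. The variable $Z_0$ and unobserved variables $\xi_1,\dots,\xi_n$ are independent, with distributions free of $\theta$. For $j\geqslant1$, the past $(Z_0,\dots,Z_{j-1})$ determines a unit $i$, and $Z_j$ is drawn from a kernel that depends only on this past and on $(\theta_i,\xi_i)$.
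\end{enumerate}
\end{lemma}

\begin{proof}
The first case follows from Bayes' formula. In the second, the pairs $(\theta_l,\xi_l)$ are independent given $Z_0$. Suppose they are independent given $(Z_0,\dots,Z_{j-1})$, and let $i$ be the selected unit. Given this past, the triple $(Z_j,\theta_i,\xi_i)$ and the other $n-1$ pairs are mutually independent. Conditioning further on $Z_j$ changes only the distribution of the $i$-th pair, so independence is preserved. Infinite sequences are handled by martingale convergence.
\end{proof}

A bar will denote conditional expectation given $X$.

\begin{lemma}\label{lem:add}
Suppose the model is factorizing and the $\theta_i$ are independent. For bounded vectors $u_i=u_i(X,\theta_i)$ and $w_i=w_i(X,\theta_i)$,
\[
\E\Big\langle\sum_i(u_i-\bar u_i),\sum_i(w_i-\bar w_i)\Big\rangle=\sum_i\E\ip{u_i-\bar u_i}{w_i-\bar w_i}.
\]
For bounded centered vectors $\eta_i=\eta_i(\theta_i)$, we have $\E\|\sum_i\bar\eta_i\|^2=\sum_i\E\|\bar\eta_i\|^2$.
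\end{lemma}

\begin{proof}
Given $X$, terms with different indices are independent and centered, which gives the first identity. By Pythagoras' theorem and the independence of the $\theta_i$,
\[
\E\Big\|\sum_i\bar\eta_i\Big\|^2=\E\Big\|\sum_i\eta_i\Big\|^2-\E\Big\|\sum_i(\eta_i-\bar\eta_i)\Big\|^2
=\sum_i\big(\E\|\eta_i\|^2-\E\|\eta_i-\bar\eta_i\|^2\big)=\sum_i\E\|\bar\eta_i\|^2.\qedhere
\]
\end{proof}

We make no smoothness assumption on the model. Smoothness is asked only of a family of priors, which we are free to choose.

\begin{assumption}\label{ass:prior}
Let $B=\{s\in\R^k:\|s\|<r\}$.
\begin{enumerate}
\item For each $i$ and $s\in B$, $q_i(s,\cdot)$ is a positive probability density with respect to a probability $Q_i$ on $\Theta_i$. It is continuously differentiable in $s$, and $q_i$ and $\nabla_sq_i$ are bounded on $B\times\Theta_i$. We set $\eta_i=\nabla_s\log q_i$.
\item $\pi$ is a positive probability density on $B$, and $\tau$ is a positive function on $B$ such that every $\tau\eta_i$ is bounded.
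\item $\psi=\tau\pi$ is an absolutely continuous function of $\|s\|\in[0,r]$ that vanishes at $\|s\|=r$, and $\Lambda=\int_B\|\nabla\psi\|^2/\pi<\infty$.
\end{enumerate}
\end{assumption}

Write $\E_s$ for the expectation when the $\theta_i$ are independent with distributions $q_i(s,\cdot)Q_i$ and $X$ has conditional distribution $\P_\theta$. Bars now refer to $\E_s$. We set
\[
H_i(s)=\E_s\|g_i-\bar g_i\|^2,\qquad G_i(s)=\E_s\ip{g_i-\bar g_i}{\eta_i},\qquad I_i(s)=\E_s\|\bar\eta_i\|^2 .
\]

\begin{theorem}\label{th:CR}
Suppose the model is factorizing and Assumption~\ref{ass:prior} holds. Then every predictor $p(X)$ satisfies
\begin{equation}\label{eq:vT}
\int_B\E_s\|p(X)-S\|^2\,\pi(s)\,ds\geqslant\sum_{i=1}^n\int_B\big(H_i+2\tau G_i-\tau^2I_i\big)\,\pi\,ds-\Lambda .
\end{equation}
Moreover, for each $s$,
\begin{equation}\label{eq:var}
H_i+2\tau G_i-\tau^2I_i=\min_v\ \E_s\big[\|g_i-v(X)\|^2+2\tau\ip{\eta_i}{g_i-v(X)}\big],
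\end{equation}
and the minimum is attained at the bounded function $v=\bar g_i+\tau\bar\eta_i$.
\end{theorem}

\begin{proof}
Projecting $p$ on a ball that contains the range of $S$, we may suppose $p$ bounded. Let $\E$ denote expectation when $s$ is random with density $\pi$. For every $\theta$,
\[
\int_B\nabla_s\Big(\psi(s)\prod_iq_i(s,\theta_i)\Big)\,ds=0 .
\]
The vector $p(X)-S$ is a bounded function of $(X,\theta)$ that does not involve $s$. Hence Fubini's theorem gives
\begin{equation}\label{eq:ibp}
\E\Big\langle p-S,\ \tau\sum_i\eta_i+\frac{\nabla\psi}{\pi}\Big\rangle=0 .
\end{equation}
We set $Z=\tau\sum_i\bar\eta_i+\nabla\psi/\pi$. The vectors $p-\bar S$ and $Z$ are functions of $(X,s)$, whereas $S-\bar S$ and $\eta_i-\bar\eta_i$ are centered given $(X,s)$. From \eqref{eq:ibp} and Lemma~\ref{lem:add} we deduce
\[
\E\ip{p-\bar S}{Z}=\E\Big\langle S-\bar S,\ \tau\sum_i(\eta_i-\bar\eta_i)\Big\rangle=\sum_i\int_B\tau G_i\,\pi .
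\]
Since $\E_s\eta_i=0$, the same lemma gives
\[
\E\|Z\|^2=\sum_i\int_B\tau^2I_i\,\pi+\Lambda,\qquad \E\|S-\bar S\|^2=\sum_i\int_BH_i\,\pi .
\]
Then \eqref{eq:vT} follows from
\[
\E\|p-S\|^2=\E\|S-\bar S\|^2+\E\|p-\bar S\|^2\geqslant\E\|S-\bar S\|^2+2\E\ip{p-\bar S}{Z}-\E\|Z\|^2 .
\]
The expectation in \eqref{eq:var} equals $\E_s\|g_i+\tau\eta_i-v\|^2-\tau^2\E_s\|\eta_i\|^2$. It is least at $v=\bar g_i+\tau\bar\eta_i$, and substitution gives its value.
\end{proof}

\begin{remark}
In the model indexed by $s$, the score is $\sum_i\bar\eta_i$, and predicting $S$ amounts to predicting $\bar S=\E_s[S\mid X]$, a function of the data and of the parameter. For $k=1$ we have $\E_s\partial_s\bar S=\sum_iG_i$. The maximum over $\tau\in\R$ of $\sum_i(H_i+2\tau G_i-\tau^2I_i)$ is
\[
\sum_iH_i+\frac{(\sum_iG_i)^2}{\sum_iI_i},
\]
that is, the error incurred when $s$ is known plus the bound \eqref{eq:CR}. Replacing unbiasedness by an average over $s$, at the price $\Lambda$, is the weighted van Trees argument of \citet{gill1995}. Fisher information in interactive protocols was bounded unit by unit by \citet{barnes2020}. Here all three terms split exactly, and \eqref{eq:var} turns each summand into a prediction problem for one unit.
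\end{remark}

\section{Efficient prediction}\label{sec:eff}

A \emph{design} for a unit with parameter set $\Theta$ is a model $(\cX,\P_\theta,\theta\in\Theta)$ together with a quantity to predict $g(x,\theta)\in\R^k$ and a cost $c(x,\theta)\geqslant0$. We identify designs that differ by a relabelling of the observation. Costs were taken to be zero in the Introduction. They allow one to charge for observations, and they are needed in Section~\ref{sec:markov}.

A \emph{protocol} is a factorizing model together with functions $g_i(x,\theta_i)$ and costs $c_i(x,\theta_i)$. The \emph{risk} of a predictor $p$ is
\[
\E_\theta\|p(X)-S\|^2+\sum_i\E_\theta c_i(X,\theta_i).
\]
If we fix all the parameters but $\theta_i$, the whole observation $X$, with $g_i$ and $c_i$, is a design for unit $i$. We call it a \emph{section}. Given classes $\cC_1,\dots,\cC_n$ of designs, the protocol is \emph{feasible} if, for each $i$, all the sections for unit $i$ belong to $\cC_i$.

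We denote by $R_n$ the infimum of the maximal risk over all feasible protocols and all predictors. We denote by $L_n$ the same infimum when designs $D_i\in\cC_i$ are run independently, with outcomes $X_i$, and the predictor is \emph{additive}, $p=\sum_iv_i(X_i)$.

\begin{assumption}\label{ass:class}
The class $\cC$ is nonempty and satisfies the following conditions.
\begin{enumerate}
\item There is $K<\infty$ such that $\|g\|\leqslant K$ and $c\leqslant K$ for all its designs.
\item It is closed under choosing one of finitely many designs at random, the choice being observed. It is also closed under appending to the observation a variable drawn, given the observation, from a kernel free of $\theta$.
\item For each $\delta>0$ there is a finite set $F\subset\Theta$ with the following property. For each $D\in\cC$ there is $D'\in\cC$, on the same sample space, such that every $\theta\in\Theta$ has a $\vartheta\in F$ with
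\[
\|\P'_\theta-\P_\vartheta\|_{\mathrm{TV}}\leqslant\delta,\quad
\sup_x\|g'(x,\theta)-g(x,\vartheta)\|\leqslant\delta,\quad
\sup_x|c'(x,\theta)-c(x,\vartheta)|\leqslant\delta .
\]
\end{enumerate}
\end{assumption}

Condition 2 makes independent designs feasible, so that $R_n\leqslant L_n$. Condition 3 is automatic for finite $\Theta$. For a compact metric space $\Theta$, it holds with $D'=D$ if the designs are uniformly equicontinuous in $\theta$ for the three distances above. It also holds if $g$ is a fixed continuous function of $\theta$, $c=0$, and a unit may round its parameter before answering.

For a probability $Q$ on $\Theta$, write $\E^D_Q$ for the expectation in the design $D$ when $\theta$ has distribution $Q$.

\begin{lemma}\label{lem:sect}
Suppose the designs have bounded $g$ and $c$, and Assumption~\ref{ass:prior} holds. Let $m_i$ be bounded measurable functions on $B$ such that, for all $s$, all $D\in\cC_i$ and all bounded $v$,
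\[
\E^D_{q_i(s,\cdot)Q_i}\big[\|g-v\|^2+c+2\tau(s)\ip{\eta_i}{g-v}\big]\geqslant m_i(s).
\]
Then, for every feasible protocol and every predictor, the risk averaged over $\theta$ and $s$ is at least $\sum_i\int_Bm_i\pi-\Lambda$.
\end{lemma}

\begin{proof}
Take the minimizer $v$ in \eqref{eq:var} and condition on $(\theta_j)_{j\neq i}$. These variables are independent of $\theta_i$, and the corresponding section belongs to $\cC_i$. Hence $H_i+2\tau G_i-\tau^2I_i+\E_sc_i\geqslant m_i(s)$. We conclude by Theorem~\ref{th:CR}.
\end{proof}

For a class $\cC$ and $t>0$, we introduce a penalized risk for one unit,
\begin{equation}\label{eq:rho}
\rho(t)=\inf_{D\in\cC,\ v,\ a\in\R^k}\ \sup_{\theta\in\Theta}\Big\{\E_\theta\big[\|g-v\|^2+c\big]+2t\,\|\E_\theta(g-v)-a\|\Big\}.
\end{equation}
Here and below, $v$ ranges over predictors that are square integrable for every $\theta$.

\begin{proposition}\label{prop:lower}
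Suppose each $\cC_i$ satisfies Assumption~\ref{ass:class}, and let $\rho_i$ be its penalized risk. For all $t>0$ and $J>0$,
\[
R_n\geqslant\frac{J}{J+k}\sum_{i=1}^n\rho_i(t)-t^2J^2 .
\]
\end{proposition}

\begin{proof}
Let $\gamma_i<\rho_i(t)$. By Lemma~\ref{lem:dual} there are a finitely supported probability $Q_i$ and a function $h_i:\Theta_i\to\R^k$, with $\|h_i\|\leqslant1$ and $\int h_i\,dQ_i=0$, such that for all $D\in\cC_i$ and all $v$,
\[
\E^D_{Q_i}\big[\|g-v\|^2+c+2t\ip{h_i}{g-v}\big]\geqslant\gamma_i .
\]
On the open unit ball we set
\[
q_i(s,\cdot)=1+\ip{s}{h_i},\qquad\tau(s)=t(1-\|s\|),\qquad\pi(s)\propto(1-\|s\|)^{J-1}.
\]
Then $\eta_i=h_i/q_i$ and $q_i\geqslant1-\|s\|$, so $\|\tau\eta_i\|\leqslant t$. Also $\|\nabla\psi\|=tJ\pi$. Hence Assumption~\ref{ass:prior} holds with $\Lambda=t^2J^2$. The expectation in Lemma~\ref{lem:sect} equals
\[
\E^D_{Q_i}\Big[q_i\,\big(\|g-v\|^2+c\big)+2t(1-\|s\|)\ip{h_i}{g-v}\Big]\geqslant(1-\|s\|)\,\gamma_i .
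\]
Under $\pi$, the variable $\|s\|$ has the Beta$(k,J)$ distribution, so the mean of $1-\|s\|$ is $J/(J+k)$. We apply Lemma~\ref{lem:sect} and let $\gamma_i\uparrow\rho_i(t)$.
\end{proof}

With the convention $\inf\emptyset=\infty$, we now set
\[
V_\delta=\inf\Big\{\sup_\theta\E_\theta\big[\|v-g\|^2+c\big]:\ D\in\cC,\ \sup_\theta\|\E_\theta(v-g)\|\leqslant\delta\Big\},
\qquad V=\sup_{\delta>0}V_\delta .
\]

\begin{theorem}\label{th:limit}
Suppose all units have the same class $\cC$, which satisfies Assumption~\ref{ass:class}. Then $R_n\leqslant L_n\leqslant nV$ for all $n$, and
\[
\lim_{n\to\infty}\frac{R_n}{n}=V\in[0,\infty].
\]
\end{theorem}

\begin{proof}
Independent copies of a design and a predictor with bias at most $\delta$ give $L_n\leqslant nV_\delta+n^2\delta^2$. Letting $\delta\to0$ we obtain $L_n\leqslant nV$.

Divide the inequality of Proposition~\ref{prop:lower} by $n$, and let $n\to\infty$ and then $J\to\infty$. We obtain $\liminf R_n/n\geqslant\sup_t\rho(t)$. It remains to prove that $\sup_t\rho(t)\geqslant V$.

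Suppose $\sup_t\rho(t)<M<\infty$. For each $t$ there is $(D,v,a)$ for which the supremum in \eqref{eq:rho} is less than $M$. The predictor $v+a$ has bias at most $M/2t$. The variance of its error is at most $\E_\theta\|g-v\|^2$, so its risk is at most $M+(M/2t)^2$. Hence $V_{M/2t}\leqslant M+(M/2t)^2$, and $V\leqslant M$ follows as $t\to\infty$.
\end{proof}

\begin{remark}
We also have $\rho(t)\leqslant V_\delta+2t\delta$, so $V=\sup_t\rho(t)$. Lemma~\ref{lem:dual} and \eqref{eq:var} then give
\[
V=\sup_{Q,h}\ \inf_{D\in\cC}\ \big(H+2G-I+\E^D_Qc\big).
\]
Here $Q$ is finitely supported, $h$ is any centered function, and $H,G,I$ are computed at $s=0$ for the priors $(1+\ip sh)Q$. When $\cC$ is generated by one design, $k=1$ and $c=0$, this reads $V=\sup(H+G^2/I)$, with $0/0=0$. So the bound \eqref{eq:CR}, optimized over families of mixtures, gives the exact minimax constant for all predictors.
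\end{remark}

The next result is not asymptotic, and the units need not be alike.

\begin{theorem}\label{th:alln}
Suppose each $\cC_i$ satisfies Assumption~\ref{ass:class}. Then for all $n$,
\[
R_n\leqslant L_n\leqslant C_kR_n,\qquad C_1=\tfrac72,\qquad C_k=2(k^2+1)\quad\text{for }k\geqslant2 .
\]
\end{theorem}

\begin{proof}
Take $J>0$ with $J(J+k)<4$, and any $t>0$ such that
\[
4t^2>\frac{4(1+k/J)}{4-J(J+k)}\,R_n .
\]
Proposition~\ref{prop:lower} gives $\sum_i\rho_i(t)\leqslant(1+k/J)R_n+J(J+k)t^2<4t^2$. Choose triples $(D_i,v_i,a_i)$ whose suprema in \eqref{eq:rho} add up to at most $4t^2$. We run the designs independently and set $p=\sum_i(v_i(X_i)+a_i)$.

Fix $\theta$. Let $x$ be the norm of the bias of $p$, and let $y$ be the variance of $p-S$ plus the expected cost. By independence and the triangle inequality, $y+2tx\leqslant4t^2$. Hence $x\leqslant2t$, and the risk satisfies $y+x^2\leqslant y+2tx\leqslant4t^2$. We deduce
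\[
L_n\leqslant\frac{4(1+k/J)}{4-J(J+k)}\,R_n .
\]
For $k=1$ and $J=2/3$ the factor is $45/13<7/2$. For $J=1/k$ it is at most $2(k^2+1)$.
\end{proof}

\begin{remark}
Factorization cannot be dropped. Let $\theta_i\in\{-1,1\}$ and $g_i=\theta_i$, and suppose we observe $\sum_i\theta_i$ plus a standard normal noise. Up to a translation, every section is the model $\mathcal N(\theta_i,1)$, for which $V>0$. Yet the sum is predicted with QEP equal to $1$ for all $n$.
\end{remark}

\begin{remark}
Consider a trial in which a unit has two potential outcomes $\theta=(\theta^0,\theta^1)\in[0,1]^2$, with $g=\theta^1-\theta^0$ and $c=0$. A design assigns treatment $1$ with some probability $\alpha$, and the observation depends on $\theta$ only through the outcome of the assigned treatment. A fair coin and the predictor $\pm2(\text{outcome}-1/2)$ show that $V\leqslant1$.

Conversely, let $v$ have bias at most $\delta<1/2$. Let $d_j$ be the absolute change in its conditional mean under treatment $j$ when the outcome goes from $0$ to $1$. Then $\alpha d_1$ and $(1-\alpha)d_0$ are at least $1-2\delta$. The average of the QEP at $(0,0)$ and $(1,1)$ is at least $(\alpha d_1^2+(1-\alpha)d_0^2)/4\geqslant(1-2\delta)^2$. Hence $V=1$. By Theorem~\ref{th:limit}, no response-adaptive trial improves at first order on the maximal risk of independent coin flips.
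\end{remark}

Adaptation can help away from the worst case, and we now determine by how much. For finite $\Theta$, let $\mu_\theta$ be the empirical distribution of $\theta\in\Theta^n$. Call a pair $(D,v)$ \emph{unbiased} if $\E_\vartheta(v-g)=0$ for all $\vartheta\in\Theta$. For a probability $\mu$ on $\Theta$ we set
\[
W(\mu)=\inf\big\{\E^D_\mu\big[\|v-g\|^2+c\big]:\ D\in\cC,\ (D,v)\text{ unbiased}\big\}.
\]

\begin{theorem}\label{th:local}
Suppose $\Theta$ is finite, all units have the same class $\cC$, which satisfies Assumption~\ref{ass:class}, and $\cC$ contains a design $D_0$ whose distributions $\P_\vartheta$, $\vartheta\in\Theta$, are linearly independent.
\begin{enumerate}
\item For any sequence of feasible protocols and predictors, any probability $\mu$ on $\Theta$ and any neighbourhood $\mathcal U$ of $\mu$,
\[
\liminf_{n\to\infty}\ \frac1n\max_{\theta:\,\mu_\theta\in\mathcal U}\mathrm{risk}(\theta)\geqslant W(\mu).
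\]
\item There are feasible two-stage protocols and unbiased predictors whose risk is at most $nW(\mu_\theta)+o(n)$, uniformly in $\theta\in\Theta^n$.
\item $V=\max_\mu W(\mu)$, and $V$ is also the infimum of the maximal risk over exactly unbiased pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
By linear independence, every function of $\vartheta$ is the expectation of a bounded statistic under $D_0$. In particular there is an unbiased pair $(D_0,v_0)$, and $W$ is finite. As an infimum of linear functions, $W$ is concave and upper semicontinuous. A finite concave function on a simplex is lower semicontinuous \citep[Theorem~10.2]{rockafellar1970}, so $W$ is continuous.

We prove the first claim. By continuity we may suppose that $\mu$ has full support. For $b:\Theta\to\R^k$, let $\Phi(b)$ be the infimum of $\E_\mu^D[\|g-v\|^2+c]$ under the constraints $\E_\vartheta(g-v)=b(\vartheta)$, $\vartheta\in\Theta$. This function is finite because of $D_0$, and convex because $\cC$ is closed under random choice. It therefore has a subgradient at $0$: there is $h:\Theta\to\R^k$ such that
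\[
\Phi(b)+2\int\ip hb\,d\mu\geqslant\Phi(0)=W(\mu)\qquad\text{for all }b .
\]
For constant $b$, a translation of $v$ gives $\Phi(b)\leqslant\Phi(0)+\|b\|^2$. Hence $\int h\,d\mu=0$.

On a ball of small radius $r$, we set $Q_i=\mu$, $q_i=1+\ip sh$, $\tau=1-r\max\|h\|$ and $\pi\propto(r^2-\|s\|^2)^2$. Since $q_i\geqslant\tau$, Lemma~\ref{lem:sect} applies with $m_i=\tau W(\mu)$. The average risk is thus at least $n\tau W(\mu)-\Lambda$, where $\Lambda$ does not depend on $n$. We may suppose $\|p\|\leqslant nK$, so that the risk is $O(n^2)$ everywhere. For $r$ small enough, the event $\mu_\theta\notin\mathcal U$ has exponentially small probability uniformly in $s$, by Hoeffding's inequality. It contributes $o(1)$ to the average risk. We let $n\to\infty$ and then $r\to0$.

We prove the second claim. Fix $\delta\in(0,1)$. For an unbiased pair $(D_j,v_j)$, write $y_j\in\R^\Theta$ for its risk function. By compactness and the continuity of $W$, there are unbiased pairs indexed by $j=1,\dots,m$ with $\min_j\ip{\mu}{y_j}\leqslant W(\mu)+\delta$ for all $\mu$. Let $u$ be a bounded statistic whose expectation under $D_0$ is the indicator vector of $\vartheta$.

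Each unit enters a pilot sample independently with probability $\delta$. We apply $(D_0,v_0)$ to the pilot units and set $\hat\mu=(\delta n)^{-1}\sum_{\mathrm{pilot}}u(X_i)$. Then $\E_\theta\|\hat\mu-\mu_\theta\|=O((\delta n)^{-1/2})$ uniformly in $\theta$. To the other units we apply the pair whose index $\hat\jmath\in\{1,\dots,m\}$ minimizes $\ip{\hat\mu}{y_j}$. The predictor is the sum of the individual predictors.

The model is factorizing by Lemma~\ref{lem:fact}. The distribution of the index of the design applied to unit $i$ does not depend on $\theta_i$. Neither does the distribution of the other data given this index and $X_i$. Hence the protocol is feasible. The individual errors are centered and orthogonal, so the predictor is unbiased and its risk is at most
\[
\delta n\max y_0+n\,\E_\theta\ip{\mu_\theta}{y_{\hat\jmath}}\leqslant n\big(W(\mu_\theta)+\delta+\delta\max y_0\big)+O_\delta(\sqrt n).
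\]
The claim follows by letting $\delta$ tend to zero slowly with $n$.

The first two claims give $R_n/n\to\max W$, so $\max W=V$ by Theorem~\ref{th:limit}. The risk functions of unbiased pairs form a convex subset of $\R^\Theta$, and the minimax theorem recalled in Appendix~\ref{app:dual} gives the last assertion.
\end{proof}

\section{Markov chains with time-varying parameters}\label{sec:markov}

Let $\cS$, $\cA$ and $\Theta$ be finite sets of states, actions and parameters, and let $\P(y\mid x,a,\vartheta)$ be transition probabilities. The initial state $X_0$ is fixed. At time $i$ the statistician draws an action $A_i$, using the whole past, and observes $X_i$ with distribution $\P(\cdot\mid X_{i-1},A_i,\theta_i(X_{i-1}))$. The functions $\theta_i\in\Theta^{\cS}$ are unknown and arbitrary. The quantity to predict is
\[
S=\sum_{i=1}^ng\big(X_{i-1},A_i,X_i,\theta_i(X_{i-1})\big)\in\R^k .
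\]
For instance, $S$ may be the sum of the best one-step forecasts of a function of the state, or the sum of the differences between these forecasts under two actions. With a single action we have an inhomogeneous Markov chain. Let $R_n^{\mathrm M}$ be the minimax QEP over all strategies and all predictors.

An \emph{unbiased pair at} $x$ is a probability $\alpha$ on $\cA$ and a function $v:\cA\times\cS\to\R^k$ such that
\[
\sum_{a,y}\alpha(a)\P(y\mid x,a,\vartheta)\big(v(a,y)-g(x,a,y,\vartheta)\big)=0\qquad\text{for all }\vartheta\in\Theta.
\]
For $w:\cS\to\R$ we set, the infimum being over the unbiased pairs at $x$,
\[
(\cT w)(x)=\inf_{\alpha,v}\ \max_{\vartheta}\ \sum_{a,y}\alpha(a)\P(y\mid x,a,\vartheta)\Big(\|v(a,y)-g(x,a,y,\vartheta)\|^2+w(y)\Big).
\]

\begin{theorem}\label{th:markov}
Suppose there is an unbiased pair at every state. If $\gamma\in\R$ and $w:\cS\to\R$ solve $\cT w=\gamma+w$, then
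\[
\lim_{n\to\infty}R_n^{\mathrm M}/n=\gamma .
\]
A solution exists if some state $x_*$ satisfies $\P(x_*\mid x,a,\vartheta)>0$ for all $x,a,\vartheta$.
\end{theorem}

\begin{proof}
Set $\omega=\max w-\min w$. At each state we use an unbiased pair within $\delta$ of the infimum, and we add up the predictions. The errors $e_i$ are martingale differences, and the conditional expectation of $\|e_i\|^2+w(X_i)$ given the past is at most $\gamma+\delta+w(X_{i-1})$. Summing and letting $\delta\to0$, we obtain $R_n^{\mathrm M}\leqslant n\gamma+\omega$.

For the lower bound we regard each time as a unit with parameter set $\Theta^\cS$. Let $\cC$ consist of the following designs. One draws $(x,a)$ from some probability $\mu$, draws $y$ from $\P(\cdot\mid x,a,\theta(x))$, and appends any variable drawn from a kernel free of $\theta$. The quantity to predict is $g(x,a,y,\theta(x))$, and the cost is $w(y)-w(x)+\omega\geqslant0$. This class satisfies Assumption~\ref{ass:class}. Let $V$ be its constant.

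Every strategy gives a factorizing model, by Lemma~\ref{lem:fact}. Its sections belong to $\cC$, since $\theta_i$ affects neither the distribution of $(X_{i-1},A_i)$ nor that of the other data given $(X_{i-1},A_i,X_i)$. The total cost is at most $(n+1)\omega$. Theorem~\ref{th:limit} therefore gives $\liminf R_n^{\mathrm M}/n\geqslant V-\omega$. In particular $V<\infty$. It remains to prove that $V\geqslant\gamma+\omega$.

Take designs and predictors $(\mu_m,v_m)$ whose bias tends to zero and whose maximal risk is at most $V+o(1)$. By sufficiency and Jensen's inequality, we may suppose $v_m=v_m(x,a,y)$. We discard the triples for which $\P(y\mid x,a,\vartheta)=0$ for every $\vartheta$. For the others, $\mu_m(x,a)\|v_m(x,a,y)\|^2$ is bounded. Along a subsequence, $\mu_m\to\mu$, $v_m\to v$ where $\mu(x,a)>0$, and $\mu_mv_m\to0$ elsewhere. Hence $(\mu,v)$ is exactly unbiased and its maximal risk is at most $V$.

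Write $\mu(x)$ for the marginal of $\mu$. If $\mu(x)>0$, let $b_x(\vartheta)$ be the conditional bias of $v$ given $x$. Then $\sum_x\mu(x)b_x(\theta(x))=0$ for all $\theta\in\Theta^\cS$. Varying one coordinate of $\theta$, we see that $b_x$ is constant. Subtracting $b_x$ from $v(x,\cdot,\cdot)$ does not increase the risk and yields an unbiased pair at $x$. The maximum over $\theta\in\Theta^\cS$ is taken state by state, so
\[
V\geqslant\sum_x\mu(x)\big((\cT w)(x)-w(x)+\omega\big)=\gamma+\omega .
\]

Finally, suppose $\P(x_*\mid x,a,\vartheta)\geqslant\lambda>0$ for all $x,a,\vartheta$. In the expression of $\cT w-\lambda w(x_*)$, the values of $w$ have nonnegative weights of total mass $1-\lambda$. This map is therefore a contraction for the uniform norm. Its fixed point solves the equation with $\gamma=\lambda w(x_*)$.
\end{proof}

\begin{remark}
The proof of the upper bound also applies when the parameter at time $i$ is an arbitrary function of everything observed before $A_i$ is drawn. The limit is therefore the same in this larger, non-Markovian model.
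\end{remark}

\section{Sums of unit vectors under privacy or communication constraints}\label{sec:sphere}

Let $\Theta$ be the unit sphere of $\R^k$, with $k\geqslant2$, and let $g_i=\theta_i$ and $c_i=0$. We write $U$ for a uniform point of $\Theta$. In applications $k$ may be as large as $n$, so we look for a bound that is uniform in $k$.

\begin{assumption}\label{ass:sphere}
The class $\cC$ is closed under the following operations.
\begin{enumerate}
\item Replacing $\P_\theta$ by $\P_{T(\theta)}$, where $T:\Theta\to\Theta$ is measurable.
\item Applying a design to $O\theta$, where $O$ is an observed Haar-distributed orthogonal matrix.
\item Appending a variable drawn from a kernel free of $\theta$.
\end{enumerate}
Moreover $\kappa=\sup_{D\in\cC}\E\|\E[U\mid X]\|^2$ is positive, where $X$ is the outcome of $D$ applied to $U$.
\end{assumption}

\begin{theorem}\label{th:sphere}
Suppose all units have the same class $\cC$, which satisfies Assumption~\ref{ass:sphere}, and set $V=1/\kappa-1$. For all $n$,
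\[
nV\big(1-8(n\kappa)^{-1/6}\big)\leqslant R_n\leqslant nV\,\frac{n}{n+V}.
\]
The risk $nV$ is approached by independent designs with an unbiased additive predictor. If $k$ and $\cC$ vary with $n\to\infty$ and $V>0$, then $R_n/(nV)\to1$ if and only if $V/n\to0$.
\end{theorem}

\begin{proof}
For $D\in\cC$, set $\phi(X)=\E[U\mid X]$ and $\kappa_D=\E\|\phi(X)\|^2$, and suppose $\kappa_D>0$. We apply $D$ to $O\theta$ and set $v=O^{-1}\phi(X)/\kappa_D$. By invariance, $\E_\theta v$ is a multiple of $\theta$, and $\ip{\theta}{\E_\theta v}=\E\ip{U}{\phi(X)}/\kappa_D=1$. Hence $v$ is unbiased, with QEP $1/\kappa_D-1$. The sum of $n$ independent predictors of this kind, multiplied by $\lambda\in[0,1]$, has QEP at most $\lambda^2n(1/\kappa_D-1)+(1-\lambda)^2n^2$. Letting $\kappa_D\to\kappa$, with $\lambda=1$ or $\lambda=n/(n+V)$, gives both upper bounds.

For the lower bound we may suppose $V>0$ and $n\kappa\geqslant8$. Under independent uniform priors, every section leaves an error of at least $1-\kappa$ on $\theta_i$. Lemma~\ref{lem:add} then gives
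\begin{equation}\label{eq:easy}
R_n\geqslant n(1-\kappa)=nV\kappa .
\end{equation}

Let $r=(n\kappa)^{-1/3}\leqslant1/2$. For $\|s\|<r$ we give each $\theta_i$ the distribution of $T_s(U)$, where $T_s$ is the Möbius map of Lemma~\ref{lem:mobius}. We set
\[
\tau(s)=\frac{V(1-\|s\|^2)}{2(k-1)},\qquad\pi(s)\propto(r^2-\|s\|^2)^2 .
\]
By that lemma, $\tau\eta=VU$. Under $\pi$, the variable $\|s\|^2/r^2$ has the Beta$(k/2,3)$ distribution, which gives $\int\|\nabla\pi\|^2/\pi=2k(k+4)/r^2$. Since $\|\nabla\tau\|\leqslant V/2$,
\[
\Lambda\leqslant\frac{V^2}{2}+\frac{V^2k(k+4)}{(k-1)^2r^2}\leqslant\frac{13}{\kappa^2r^2}.
\]

Let $D\in\cC$ be applied to $\theta=T_s(U)$. The expectation in Lemma~\ref{lem:sect} is $\E\|\theta+VU-v\|^2-V^2$. By Lemma~\ref{lem:mobius}, $\theta+VU$ differs by a constant from $\zeta=\beta U+\Delta$, where
\[
\kappa^{-1}-2r^2\leqslant\beta\leqslant\kappa^{-1},\qquad\E\|\Delta\|^2\leqslant9r^2/k .
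\]
The expectation is therefore at least $\Var\zeta-\Var\E[\zeta\mid X]-V^2$. On the one hand,
\[
\Var\zeta\geqslant\beta^2-6\beta r\geqslant\kappa^{-2}-4r^2/\kappa-6r/\kappa\geqslant\kappa^{-2}-8r/\kappa .
\]
On the other hand, the design that maps $U$ to $X$ belongs to $\cC$. The definition of $\kappa$ and Lemma~\ref{lem:contr} give
\[
\Var\E[\zeta\mid X]\leqslant\Big(\beta\sqrt\kappa+\sqrt{4k\kappa}\,\frac{3r}{\sqrt k}\Big)^2=\kappa(\beta+6r)^2\leqslant\kappa^{-1}+30r/\kappa .
\]
Since $\kappa^{-2}-\kappa^{-1}-V^2=V$, Lemma~\ref{lem:sect} applies with $m_i=V-38r/\kappa$. We deduce
\begin{equation}\label{eq:hard}
R_n\geqslant nV-\frac{38nr}{\kappa}-\frac{13}{\kappa^2r^2}=nV-\frac{51nr}{\kappa}.
\end{equation}
By \eqref{eq:easy} and \eqref{eq:hard},
\[
1-\frac{R_n}{nV}\leqslant\min\Big\{1-\kappa,\ \frac{51r}{1-\kappa}\Big\}\leqslant\sqrt{51r}\leqslant8(n\kappa)^{-1/6}.
\]
The last assertion follows from the two bounds, because $n\kappa=n/(1+V)$.
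\end{proof}

\begin{remark}\emph{Local privacy.}
An interactive protocol is $\varepsilon$-locally private if $\P_\theta\leqslant e^\varepsilon\P_{\theta'}$ whenever $\theta$ and $\theta'$ differ in one coordinate. This says that all its sections are $\varepsilon$-private designs. For $\varepsilon>0$, these designs satisfy Assumption~\ref{ass:sphere}. The posterior density of $U$ varies by a factor of at most $e^\varepsilon$. Among such densities, the mean of the coordinate $U_1$ is largest for one that takes its upper value on a cap and its lower value elsewhere. Hence
\[
\sqrt\kappa=\max_{z\in[-1,1]}\frac{(e^\varepsilon-1)\,\E\big[U_1\mathbf 1_{\{U_1>z\}}\big]}{1+(e^\varepsilon-1)\,\P(U_1>z)} .
\]
This value is attained by drawing $X\in\Theta$ with density proportional to $1+(e^\varepsilon-1)\mathbf 1_{\{\ip X\theta>z\}}$, which is the mechanism PrivUnit of \citet{bhowmick2018}. \citet{asi2022} proved that it is optimal among unbiased non-interactive protocols. By Theorem~\ref{th:sphere}, it is asymptotically minimax among all protocols, uniformly in $k$ and $\varepsilon$, exactly when its squared error $V/n$ on the mean tends to zero.
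\end{remark}

\begin{remark}\emph{Communication.}
Suppose each unit writes at most $b\geqslant1$ bits in all on a public board, in any number of rounds and with shared randomness. In a section, the transcript is determined by the bits of the unit and by a variable whose distribution is free of its parameter. Let $\cC$ consist of the designs whose outcome is drawn, by a kernel free of $\theta$, from such a variable and a message with $2^b$ possible values. Then Assumption~\ref{ass:sphere} holds with $\kappa=1-e_b$, where
\[
e_b=\min_{z_1,\dots,z_{2^b}\in\R^k}\ \E\min_j\|U-z_j\|^2
\]
is the quantization error of the uniform distribution. So $R_n\sim n\,e_b/(1-e_b)$ whenever $n(1-e_b)\to\infty$. An optimal quantizer, rotated at random for each unit, achieves this in one round.
\end{remark}

\appendix

\section{Duality for one unit}\label{app:dual}

We use the following case of the minimax theorem of \citet{sion1958}. If $f$ is affine in each variable on a product $\mathcal Y\times\mathcal Z$ of nonempty finite-dimensional convex sets, and $\mathcal Z$ is compact, then $\inf_{\mathcal Y}\max_{\mathcal Z}f=\max_{\mathcal Z}\inf_{\mathcal Y}f$.

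\begin{lemma}\label{lem:dual}
Under Assumption~\ref{ass:class}, for all $t>0$,
\[
\rho(t)=\sup_{Q,h}\ \inf_{D\in\cC,\ v}\ \E^D_Q\big[\|g-v\|^2+c+2t\ip{h}{g-v}\big],
\]
where $Q$ ranges over finitely supported probabilities and $h:\Theta\to\R^k$ satisfies $\|h\|\leqslant1$ and $\int h\,dQ=0$.
\end{lemma}

\begin{proof}
Since $h$ is centered, the expectation is unchanged if $g-v$ is replaced by $g-v-a$ in the inner product. It is therefore at most the supremum in \eqref{eq:rho}. This proves that $\rho(t)$ is at least the right-hand side.

Conversely, fix $\delta>0$ and let $F$ be given by Assumption~\ref{ass:class}. Consider the vectors $(y_\vartheta,b_\vartheta)_{\vartheta\in F}$ defined by
\[
y_\vartheta=\E_\vartheta\big[\|g-v\|^2+c\big],\qquad b_\vartheta=\E_\vartheta(g-v),
\]
for $D\in\cC$ and $\|v\|\leqslant K+t$. They form a convex set, because $\cC$ is closed under random choice. Let $\rho_F$ be the infimum of $\max_F(y_\vartheta+2t\|b_\vartheta-a\|)$ over this set and over $a\in\R^k$. Using the same $v$ and $a$ in the design $D'$, we see that $\rho(t)\leqslant\rho_F+C\delta$, where $C$ depends only on $K$ and $t$.

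Let $\mathcal Z$ be the compact convex set of pairs $(Q,u)$, where $Q$ is a probability on $F$ and $u_\vartheta\in\R^k$ satisfies $\|u_\vartheta\|\leqslant Q(\vartheta)$. Then
\[
\max_F\big(y_\vartheta+2t\|b_\vartheta-a\|\big)=\max_{\mathcal Z}\sum_{\vartheta\in F}\big(Q(\vartheta)y_\vartheta+2t\ip{u_\vartheta}{b_\vartheta-a}\big).
\]
By the minimax theorem, there is $(Q,u)$ for which the last sum is at least $\rho_F$ for all $(y,b,a)$. As $a$ is arbitrary, $\sum_\vartheta u_\vartheta=0$. We set $h(\vartheta)=u_\vartheta/Q(\vartheta)$ on the support of $Q$, and $h=0$ elsewhere.

The expectation in the statement is now at least $\rho_F$ whenever $\|v\|\leqslant K+t$. For each $D$, its minimizer over all $v$ is $\E_Q^D[g+th\mid X]$, which satisfies this constraint. Hence the right-hand side is at least $\rho(t)-C\delta$, and we let $\delta\to0$.
\end{proof}

\section{Two facts about the sphere}

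The priors used in Section~\ref{sec:sphere} are the spherical Cauchy distributions, see \citet{kato2020}.

\begin{lemma}\label{lem:mobius}
For $\|s\|\leqslant1/2$, let
\[
\theta=T_s(U)=s+(1-\|s\|^2)\frac{U+s}{\|U+s\|^2},\qquad\alpha=\frac{1-\|s\|^2}{1+\|s\|^2}.
\]
Then $\theta$ is a unit vector. Its density with respect to the uniform distribution, and the corresponding score, are
\[
q(s,\theta)=\Big(\frac{1-\|s\|^2}{\|\theta-s\|^2}\Big)^{k-1},\qquad\nabla_s\log q(s,\theta)=\frac{2(k-1)}{1-\|s\|^2}\,U .
\]
Moreover $\theta=(1+\alpha)s+\alpha U+\Delta$, with $1-2\|s\|^2\leqslant\alpha\leqslant1$ and $\E\|\Delta\|^2\leqslant9\|s\|^2/k$.
\end{lemma}

\begin{proof}
Expanding the square gives $\|\theta\|=1$. The inverse map is
\[
U=T_{-s}(\theta)=-s+(1-\|s\|^2)\frac{\theta-s}{\|\theta-s\|^2}.
\]
It is an inversion followed by a translation, so it multiplies infinitesimal lengths by $(1-\|s\|^2)/\|\theta-s\|^2$. This gives $q$, and
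\[
\nabla_s\log q=2(k-1)\Big(\frac{\theta-s}{\|\theta-s\|^2}-\frac{s}{1-\|s\|^2}\Big)=\frac{2(k-1)}{1-\|s\|^2}\,U .
\]
Finally $\Delta=-2\alpha\ip Us(U+s)/\|U+s\|^2$ and $\|U+s\|\geqslant1-\|s\|$. Hence $\|\Delta\|\leqslant3|\ip Us|$, and $\E\ip Us^2=\|s\|^2/k$.
\end{proof}

The last lemma uses the principle that the contraction of a channel is governed by pairs of inputs, see \citet{ordentlich2022}.

\begin{lemma}\label{lem:contr}
Under Assumption~\ref{ass:sphere}, let $X$ be the outcome of a design of $\cC$ applied to $U$. For every bounded vector $\Delta=\Delta(U)$,
\[
\Var\E[\Delta\mid X]\leqslant4k\kappa\Var\Delta .
\]
\end{lemma}

\begin{proof}
For $\theta,\theta'\in\Theta$, set $\ell(\theta,\theta')=\int(d\P_\theta-d\P_{\theta'})^2/(d\P_\theta+d\P_{\theta'})$. Consider the design that uses $\P_\theta$ or $\P_{\theta'}$ according to the sign of $U_1$. It belongs to $\cC$, and its posterior mean of $U$ has second moment $(\E|U_1|)^2\ell(\theta,\theta')/2$. Writing a standard normal vector as the product of its norm and of $U$, we find $\E|U_1|\geqslant1/\sqrt{2k}$. Hence $\ell(\theta,\theta')\leqslant4k\kappa$.

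Reasoning componentwise, we may suppose $\Delta$ real and centered. Set $\phi(X)=\E[\Delta\mid X]$ and $f(\theta)=\E_\theta\phi$. By the Cauchy-Schwarz inequality,
\[
\big(f(\theta)-f(\theta')\big)^2\leqslant4k\kappa\,\big(\E_\theta\phi^2+\E_{\theta'}\phi^2\big).
\]
Averaging over two independent uniform points gives $\Var f(U)\leqslant4k\kappa\,\E\phi^2$. Therefore
\[
(\E\phi^2)^2=\big(\E[\Delta f(U)]\big)^2\leqslant4k\kappa\,\E\Delta^2\,\E\phi^2,
\]
and the result follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong(2022)]{armstrong2022}
Armstrong, T.~B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

\bibitem[Aronow and Lopatto(2026)]{aronow2026}
Aronow, P.~M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

\bibitem[Asi et~al.(2022)]{asi2022}
Asi, H., Feldman, V. and Talwar, K. (2022). Optimal algorithms for mean estimation under local differential privacy. In \emph{International Conference on Machine Learning}.

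\bibitem[Bar-Yossef et~al.(2004)]{baryossef2004}
Bar-Yossef, Z., Jayram, T.~S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{J. Comput. System Sci.} \textbf{68}, 702--732.

\bibitem[Barnes et~al.(2020)]{barnes2020}
Barnes, L.~P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} \textbf{21}.

\bibitem[Bhowmick et~al.(2018)]{bhowmick2018}
Bhowmick, A., Duchi, J., Freudiger, J., Kapoor, G. and Rogers, R. (2018). Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.

\bibitem[Bosq and Blanke(2007)]{bosq2007}
Bosq, D. and Blanke, D. (2007). \emph{Inference and Prediction in Large Dimensions}. Wiley.

\bibitem[Donoho and Liu(1991)]{donoho1991}
Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} \textbf{19}, 633--667.

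\bibitem[Duchi and Rogers(2019)]{duchi2019}
Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. In \emph{Conference on Learning Theory}.

\bibitem[Gill and Levit(1995)]{gill1995}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. \emph{Bernoulli} \textbf{1}, 59--79.

\bibitem[Isik et~al.(2023)]{isik2023}
Isik, B., Chen, W.-N., Özgür, A., Weissman, T. and No, A. (2023). Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Juditsky and Nemirovski(2009)]{juditsky2009}
Juditsky, A.~B. and Nemirovski, A.~S. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.} \textbf{37}, 2278--2300.

\bibitem[Kato and McCullagh(2020)]{kato2020}
Kato, S. and McCullagh, P. (2020). Some properties of a Cauchy family on the sphere derived from the Möbius transformations. \emph{Bernoulli} \textbf{26}, 3224--3248.

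\bibitem[Miyata(2001)]{miyata2001}
Miyata, Y. (2001). The lower bound for MSE in statistical prediction theory. \emph{J. Japan Statist. Soc.} \textbf{31}.

\bibitem[Onzon(2013)]{onzon2013}
Onzon, E. (2013). Efficient prediction in $\mathrm L^2$-differentiable families of distributions. arXiv:1312.3625.

\bibitem[Ordentlich and Polyanskiy(2022)]{ordentlich2022}
Ordentlich, O. and Polyanskiy, Y. (2022). Strong data processing constant is achieved by binary inputs. \emph{IEEE Trans. Inform. Theory} \textbf{68}.

\bibitem[Polyanskiy and Wu(2019)]{polyanskiy2019}
Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Robbins(1988)]{robbins1988}
Robbins, H. (1988). The $u,v$ method of estimation. In \emph{Statistical Decision Theory and Related Topics IV}, vol.~1. Springer.

\bibitem[Rockafellar(1970)]{rockafellar1970}
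Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Rohde and Steinberger(2020)]{rohde2020}
Rohde, A. and Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. \emph{Ann. Statist.} \textbf{48}.

\bibitem[Sion(1958)]{sion1958}
Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} \textbf{8}, 171--176.

\bibitem[Steinberger(2024)]{steinberger2024}
Steinberger, L. (2024). Efficiency in local differential privacy. \emph{Ann. Statist.} \textbf{52}.

\bibitem[Sudijono et~al.(2026)]{sudijono2026}
Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

\bibitem[Yatracos(1992)]{yatracos1992}
Yatracos, Y.~G. (1992). On prediction and mean squared error. \emph{Canad. J. Statist.} \textbf{20}, 187--200.

\bibitem[Zhang(2005)]{zhang2005}
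Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \emph{Ann. Statist.} \textbf{33}, 2022--2041.

\end{thebibliography}

\end{document}
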